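# THE AVERAGED OPERATORS AND CONVEX SETS THAT FORCE NORM CONVERGENCE OF PROJECTION METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $U$ be an averaged operator on a real Hilbert space. We prove that the method $x^{k+1}=P_BUx^k$ converges in norm, for every starting point and every closed convex set $B$ such that $P_BU$ has a fixed point, if and only if $\mathrm{Id}-U$ is demiregular at each point outside the interior of $\operatorname{Fix}U$. The averaged operators with this property are closed under compositions and convex combinations, without any assumption on their fixed point sets. For a nonempty closed convex set $A$, with $B$ ranging over the closed convex sets which meet $A$, we prove that four properties are equivalent: the pair $\{A,B\}$ is always boundedly regular; alternating projections always converge in norm; the shadows of the Douglas–Rachford iterates always converge in norm; every sequence in $A$ which converges weakly to a boundary point of $A$ converges in norm. The sufficiency of such conditions is largely classical. The new part is their necessity: every operator or set which violates the condition can be completed to a counterexample of Hundal's type. This identifies the approximately shrinking cutters for which the closure theorems of Cegielski and Zalas never need a regularity assumption. For bounded $A$ in dimension at least two, we also estimate the worst-case number of alternating projection steps from both sides by the modulus of convexity of $A$.

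**Key Words and Phrases:** norm convergence, approximately shrinking operator, bounded regularity, Kadec–Klee property, gradient projection method, Douglas–Rachford method, string-averaging.

**2020 Mathematics Subject Classification:** 47H09, 47J25, 46C05, 65K15, 90C25.

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space and $P_B$ is the metric projection onto a nonempty closed convex set $B\subseteq\mathcal H$. We study the iteration

$$x^{k+1}=P_BUx^k, \tag{1.1}$$

where $U:\mathcal H\to\mathcal H$ is averaged. For $U=\mathrm{Id}-\mu F$, with $F$ cocoercive and $\mu>0$ small, this is the gradient projection (GP) method for the variational inequality problem $\mathrm{VIP}(F,B)$. For $U=P_A$ it is the method of alternating projections. If $P_BU$ has a fixed point, the iterates converge weakly, but they need not converge in norm. After examples for other processes [12, 2, 14], Hundal [15] showed this for a hyperplane and a specially designed cone. His example was simplified in [18, 16] and transferred to further methods in [6, 21, 8].

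Two kinds of assumptions are known to restore norm convergence. The first kind concerns the mutual position of the data, and its main representative is bounded regularity [4]. Cegielski and Zalas [10] introduced approximately shrinking operators. They proved that, among strongly quasi-nonexpansive operators, this property passes to compositions and convex combinations if the fixed point sets form a boundedly regular family. Such hypotheses underlie much subsequent work [7, 9, 3]. They are hard to verify, however, and they are not inherited by subfamilies, a difficulty pointed out in [10, Sections 4 and 7].

The second kind concerns one operator or one set and leaves the other arbitrary. Examples are uniform convexity [13], bounded compactness [4], the Levitin–Polyak property of a set [17, 11], demicompactness [19] and demiregularity [1]. Our aim is to find the exact assumption of this second kind.

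We call $U$ a *Kadec–Klee* (KK) *operator* if the implication

$$x^k\rightharpoonup w\ \text{ and }\ x^k-Ux^k\to w-Uw\quad\Longrightarrow\quad x^k\to w \tag{1.2}$$

holds for every $w\notin\operatorname{int}\operatorname{Fix}U$. We call a nonempty closed convex set $A$ a *KK set* if every sequence in $A$ which converges weakly to a boundary point of $A$ converges in norm. The main results are the following.

(a) An averaged operator $U$ is KK if and only if (1.1) converges in norm for every starting point and every $B$ with $\operatorname{Fix}P_BU\neq\emptyset$ (Theorem 6.1).

(b) A set $A$ is KK if and only if it forms a boundedly regular pair with every closed convex $B$ which meets it. This is also equivalent to the norm convergence, for all such $B$ and all starting points, of alternating projections, and to that of the Douglas–Rachford shadows (Theorem 6.3).

(c) If the fixed point set of an approximately shrinking cutter is not KK, then one additional consistent constraint makes every intermittent string-averaging scheme of [10] diverge in norm from an open set of starting points (Theorem 6.4).

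These theorems concern guarantees which hold for all $B$. They do not decide the behaviour of an individual pair. For instance, two subspaces always give norm convergence.

The counterexamples cited above use particular data, whereas necessity requires a counterexample for every operator which is not KK. There are two obstacles. We know only one sequence violating (1.2), so the orbits cannot be computed. Moreover, the fixed point set may have no supporting hyperplane at any point where (1.2) fails (Example 3.4). From [15] we borrow a path made of quarter circles and the use of rapidly decreasing scales. Instead of following an orbit, we construct a union of balls which is invariant under a whole family of operators.

Section 2 collects known facts. Sections 3 and 4 introduce KK operators and establish their closure and convergence properties. Section 5 contains the construction, and Section 6 the characterizations. In Section 7 we apply them to the GP, projected Landweber and forward–backward methods, and we estimate the rate of alternating projections uniformly in $B$. Two elementary lemmas are proved in the Appendix.

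## 2. Preliminaries

2.1. **Averaged operators.** An operator $U:\mathcal H\to\mathcal H$ is *averaged* if there is $\beta>0$ such that

$$\|Ux-Uy\|^2\le\|x-y\|^2-\beta\|(x-Ux)-(y-Uy)\|^2 \tag{2.1}$$

for all $x,y$. If $\beta=1$ is admissible, $U$ is *firmly nonexpansive*. An *orbit* of $U$ is a sequence $x^k=U^kx^0$. The following facts can be found in [5].

Metric projections and resolvents are firmly nonexpansive, and so is $\mathrm{Id}-\nabla f$ for a convex $f$ with nonexpansive gradient. Compositions and convex combinations of averaged operators are averaged. If an averaged $U$ has a fixed point, then each orbit converges weakly to a fixed point and satisfies $x^k-Ux^k\to0$. If $U$ is nonexpansive, then $\operatorname{Fix}U$ is closed and convex, and the *demi-closedness principle* holds: $x^k\rightharpoonup w$ and $x^k-Ux^k\to0$ imply $Uw=w$.

We say that an averaged operator has *property* (N) if either it has no fixed point or all its orbits converge in norm.

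2.2. **Approximately shrinking operators.** Let $\operatorname{Fix}U\ne\emptyset$. The operator $U$ is *strongly quasi-nonexpansive* (SQNE) if, for some $\beta>0$, (2.1) holds for all $x\in\mathcal H$ and $y\in\operatorname{Fix}U$. It is a *cutter* if this is true with $\beta=1$. For a cutter $U$, $z\in\operatorname{Fix}U$ and $\alpha\in[0,2]$, the *relaxation* $U_\alpha:=\mathrm{Id}+\alpha(U-\mathrm{Id})$ satisfies

$$\|U_\alpha x-z\|^2\le\|x-z\|^2-\alpha(2-\alpha)\|Ux-x\|^2. \tag{2.2}$$

An SQNE operator is *approximately shrinking* (AS) if $x^k-Ux^k\to0$ implies $d(x^k,\operatorname{Fix}U)\to0$ for bounded sequences. Metric projections are AS cutters. A finite family of closed convex sets $C_i$ with intersection $C\neq\emptyset$ is *boundedly regular* (BR) if $\max_id(x^k,C_i)\to0$ implies $d(x^k,C)\to0$ for bounded sequences.

**Proposition 2.1** ([4, Corollary 5.14]). *If $C_m\cap\operatorname{int}\bigcap_{i<m}C_i\ne\emptyset$, then $\{C_1,\dots,C_m\}$ is BR.*

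**Proposition 2.2** ([10, Proposition 2.2, Theorems 4.10 and 4.11]). *Let $U,V$ be SQNE with a common fixed point, and let $T=VU$ or $T=\lambda U+(1-\lambda)V$, where $\lambda\in(0,1)$. Then $T$ is SQNE and $\operatorname{Fix}T=\operatorname{Fix}U\cap\operatorname{Fix}V$. If $U,V$ are AS and $\{\operatorname{Fix}U,\operatorname{Fix}V\}$ is BR, then $T$ is AS.*

If $\|x^k-z\|$ is nonincreasing for each $z\in C$ and $d(x^k,C)\to0$, then $x^k$ converges in norm, because $\|x^{k+n}-x^k\|\le2d(x^k,C)$. In particular, the orbits of an AS operator converge in norm.

2.3. **The Douglas–Rachford method.** For closed convex sets with $A\cap B\ne\emptyset$, put

$$D_{A,B}:=\tfrac12\big(\mathrm{Id}+(2P_B-\mathrm{Id})(2P_A-\mathrm{Id})\big).$$

This operator is firmly nonexpansive and fixes each point of $A\cap B$. By a theorem of Svaiter [20], for each of its orbits the *shadows* $P_Ax^k$ converge weakly to a point of $A\cap B$.

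## 3. Kadec–Klee operators and basic examples

**Definition 3.1.** An operator $U$ is *KK at* $w$ if (1.2) holds for all sequences $\{x^k\}$. It is *KK* if it is KK at every $w\notin\operatorname{int}\operatorname{Fix}U$. A nonempty closed convex set $A$ is *KK* if $x^k\in A$ and $x^k\rightharpoonup w\in A\setminus\operatorname{int}A$ imply $x^k\to w$.

In the language of [1], $U$ is KK at $w$ when $\mathrm{Id}-U$ is demiregular at $w$. KK sets are the Levitin–Polyak sets of [11]. All interiors are taken in $\mathcal H$.

**Proposition 3.2.** *Let $A$ be nonempty, closed and convex.*

(i) *$A$ is KK if and only if $P_A$ is KK.*

(ii) *If $A$ is boundedly compact, then it is KK. The converse holds if $\operatorname{int}A=\emptyset$.*

*Proof.* (i) Let $A$ be KK, $x^k\rightharpoonup w\notin\operatorname{int}A$ and $x^k-P_Ax^k\to w-P_Aw$. Then $P_Ax^k$ converges weakly, hence in norm, to the boundary point $P_Aw$. Thus $x^k\to w$. For the converse, apply (1.2) to sequences in $A$.

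(ii) The first claim is clear. If $\operatorname{int}A=\emptyset$, each bounded sequence in $A$ has a subsequence converging weakly to a boundary point, which gives the second claim. □

**Example 3.3.** The *modulus of convexity* of $A$ is

$$\delta_A(\varepsilon):=\inf\{d(\tfrac{x+y}2,\mathcal H\setminus A)\mid x,y\in A,\ \|x-y\|\ge\varepsilon\}.$$

The set is *uniformly convex* if $\delta_A(\varepsilon)>0$ for all $\varepsilon>0$. Such a set is KK. Indeed, if $A\ni x^k\rightharpoonup w$ and $\|x^k-w\|\ge\varepsilon$, then $A$ contains balls of a fixed radius about the points $\frac12(x^k+w)$. Being weakly closed, it contains a ball about $w$.

The cone $\{(t,x)\in\mathbb R\times\mathcal H\mid\|x\|\le t\}$ is also KK, because at its boundary weak convergence forces convergence of the norms. A nonempty intersection of finitely many KK sets is KK.

**Example 3.4.** If $\dim\mathcal H=\infty$, a half-space is not KK. By Proposition 3.2(ii), neither is the positive cone of $\ell_2$, nor the set $A:=\{x\in\ell_2\mid\|x\|_1\le1\}$. Every support point $w$ of the last set has $\|w\|_1=1$, so $A\ni x^k\rightharpoonup w$ implies convergence even in $\ell_1$. Thus the KK property of $A$ fails only at points without a supporting hyperplane.

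## 4. Properties of Kadec–Klee operators

**Lemma 4.1.** *Let $U,V$ be averaged, and let $T=VU$ or $T=\lambda U+(1-\lambda)V$, where $\lambda\in(0,1)$. Suppose that $x^k\rightharpoonup w$ and $x^k-Tx^k\to w-Tw$. Then $x^k-Ux^k\to w-Uw$. Moreover, $Ux^k-VUx^k\to Uw-VUw$ in the first case, and $x^k-Vx^k\to w-Vw$ in the second.*

*Proof.* The bounded sequences $x^k-w$ and $Tx^k-Tw$ differ by a sequence tending to zero. Hence $\|x^k-w\|^2-\|Tx^k-Tw\|^2\to0$. Now apply (2.1) to $U$ and to $V$, using the convexity of $\|\cdot\|^2$ in the second case. □

**Theorem 4.2.** *Compositions and convex combinations of averaged KK operators are averaged KK operators.*

*Proof.* In the setting of Lemma 4.1, let $U,V$ be KK and $w\notin\operatorname{int}\operatorname{Fix}T$. If $w\notin\operatorname{int}\operatorname{Fix}U$, then $x^k\to w$ by the lemma. Otherwise $Uw=w$, $x^k-Ux^k\to0$ and $w\notin\operatorname{int}\operatorname{Fix}V$. The KK property of $V$ at $w$, applied to $Ux^k$ in the first case and to $x^k$ in the second, gives $x^k\to w$. □

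**Theorem 4.3.** *Let $U,V$ be averaged and let $U$ be KK.*

(i) *If $V$ has property* (N)*, then so does $VU$.*

(ii) *If $U,V$ are AS and $\operatorname{Fix}VU\ne\emptyset$, then $VU$ is AS.*

*Proof.* Put $T:=VU$ and suppose that $\operatorname{Fix}T\neq\emptyset$.

(i) An orbit $x^k$ of $T$ converges weakly to some $w\in\operatorname{Fix}T$, and $x^k-Tx^k\to0$. If $w\notin\operatorname{int}\operatorname{Fix}U$, Lemma 4.1 gives $x^k\to w$.

Otherwise $\operatorname{Fix}U$ contains a closed ball of radius $r>0$ about $w$, and $Vw=w$. We use the standard interior point argument. The inequality $\|Ux^k-z\|\le\|x^k-z\|$, valid for all $z$ in this ball, yields

$$2r\|x^k-Ux^k\|\le\|x^k-w\|^2-\|Ux^k-w\|^2\le\|x^k-w\|^2-\|x^{k+1}-w\|^2.$$

Hence $s_k:=\sum_{i\ge k}\|x^i-Ux^i\|\to0$. Since $V$ is nonexpansive, $\|x^{k+n}-V^nx^k\|\le s_k$ for all $n$. Each orbit of $V$ converges in norm, so $\{x^k\}$ is a Cauchy sequence.

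(ii) If $T$ is not AS, there is a sequence $x^k\rightharpoonup w$ with $x^k-Tx^k\to0$ and $\inf_kd(x^k,\operatorname{Fix}T)>0$. By demi-closedness, $w\in\operatorname{Fix}T$, so $x^k\not\to w$. Lemma 4.1 now forces $w\in\operatorname{int}\operatorname{Fix}U$. Then $Vw=w$, and $T$ is AS by Propositions 2.1 and 2.2, a contradiction. □

The counterpart for sets is essentially known (cf. [13, 11]).

**Proposition 4.4.** *Let $C_1,\dots,C_m$ be closed convex sets with a common point. If all but at most one of them are KK, then each subfamily is BR.*

*Proof.* Subfamilies inherit the hypothesis, so consider the whole family, with $C_1,\dots,C_{m-1}$ being KK. If it is not BR, there is a sequence $x^k\rightharpoonup w$ with $d(x^k,C_i)\to0$ for all $i$ and $\inf_kd(x^k,\bigcap_iC_i)>0$. Then $w\in\bigcap_iC_i$, and $P_{C_i}x^k$ converges to $w$ weakly but not in norm. Hence $w\in\operatorname{int}C_i$ for all $i<m$, which contradicts Proposition 2.1. □

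## 5. Families of operators with divergent orbits

Write each integer $j\ge1$ as $j=2^n+i$ with $n\ge0$ and $0\le i<2^n$. Put

$$\theta_n:=\pi/2^{n+1},\qquad\sigma_j:=\theta_n^2,$$

so that $\sum_j\sigma_j<\infty$. Given an orthonormal sequence $\{e_n\}_{n\ge0}$, define

$$z_j:=\cos(i\theta_n)e_n+\sin(i\theta_n)e_{n+1},$$

$$a_j:=(\cos\theta_n)z_j-z_{j+1}=\sin\theta_n\big(\sin(i\theta_n)e_n-\cos(i\theta_n)e_{n+1}\big).$$

Then $\|z_j\|=1$, $z_j\rightharpoonup0$ and $\|a_j\|\le1$. Furthermore,

$$\langle a_j,z_l\rangle\le0\quad\text{for }l\ge j. \tag{5.1}$$

Indeed, for $l=2^n+i'<2^{n+1}$ this product equals $\sin\theta_n\sin((i-i')\theta_n)$. For larger $l$ we have $\langle z_l,e_n\rangle=0\le\langle z_l,e_{n+1}\rangle$. Finally, for $\|x\|\le2$,

$$\|x-z_{j+1}\|^2-\|x-z_j\|^2=2\langle a_j,x\rangle+2(1-\cos\theta_n)\langle z_j,x\rangle\le2\langle a_j,x\rangle+2\sigma_j. \tag{5.2}$$

For an operator $T$ we write $\Delta_T(x):=\|x\|^2-\|Tx\|^2$. We call a family $\mathcal T$ of operators *divergent* if there is a nonempty open ball $O$ such that no sequence $x^{k+1}=T_kx^k$, with $x^0\in O$ and $T_k\in\mathcal T$, has a norm convergent subsequence.

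**Lemma 5.1.** *Let $j_0\ge1$ and $\gamma_j>0$ for $j\ge j_0$. Suppose that, for all $T\in\mathcal T$, $j\ge j_0$ and $\|x\|\le2$,*

(i) *$\|Tx\|\le\|x\|$ and $\|Tx-2z_j\|\le\|x-2z_j\|+\gamma_j$;*

(ii) *$\Delta_T(x)\le8\gamma_j$ implies $\langle a_j,x\rangle\le\sigma_j$.*

*Then $\mathcal T$ is divergent. More precisely, each sequence starting in $O$ satisfies $\|x^k-z_{j(k)}\|\le\frac12$ for some indices $j(k)\to\infty$.*

*Proof.* Increase $j_0$ so that $r_j^2:=\frac14-4\sum_{l\ge j}\sigma_l>0$ for $j\ge j_0$. Let $\Omega_j$ be the closed ball with centre $z_j$ and radius $r_j$, and let $O:=\operatorname{int}\Omega_{j_0}$. Each $x\in\Omega_j$ satisfies $\|x\|\le2$ and $\langle x,z_j\rangle\ge\frac12$. Since $z_j\rightharpoonup0$, a point belongs to only finitely many of these balls.

Let $x\in\bigcup_{j\ge j_0}\Omega_j$, let $j$ be the largest index with $x\in\Omega_j$, and let $T\in\mathcal T$. As $x\notin\Omega_{j+1}$, (5.2) gives $\langle a_j,x\rangle>\sigma_j$. Hence $\Delta_T(x)>8\gamma_j$. By (i),

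$$2\big(\|Tx-z_j\|^2-\|x-z_j\|^2\big)=\|Tx-2z_j\|^2-\|x-2z_j\|^2-\Delta_T(x)\le8\gamma_j-\Delta_T(x)<0.$$

Thus $Tx\in\Omega_j$.

Consequently, if $x^0\in O$, the largest index $j(k)$ with $x^k\in\Omega_{j(k)}$ is well defined and nondecreasing. Moreover, $\sum_k8\gamma_{j(k)}\le\sum_k\Delta_{T_k}(x^k)\le4$, so $j(k)\to\infty$. Along a norm convergent subsequence we would have $\langle x^k,z_{j(k)}\rangle\to0$, whereas this product is at least $\frac12$. □

The next result fits the path $\{z_j\}$ to a given operator.

**Proposition 5.2.** *Let $W$ be nonexpansive and $0\in\operatorname{Fix}W\setminus\operatorname{int}\operatorname{Fix}W$. Suppose that*

$$y^k\rightharpoonup0,\qquad\|y^k\|\to4,\qquad y^k-Wy^k\to0. \tag{5.3}$$

*Let $\varphi:(0,\infty)\to(0,\infty)$ be any function. Then there are an orthonormal sequence $\{e_n\}$, a closed convex cone $B$ and numbers $t_j\in(0,\sigma_j/32]$ such that*

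$$\rho(x):=\max\{\|x-Wx\|,\,d(x,B)\}$$

*has the following properties for each $j\geq1$:*

(a) *if $\|x\|\le2$ and $\rho(x)\le t_j$, then $\langle a_j,x\rangle\le\sigma_j/2$;*

(b) *$\rho(\lambda z_l)\le\varphi(t_j)$ for all $l\ge j$ and $\lambda\in[0,2]$.*

*If $u$ is a unit vector with $\langle u,\cdot\rangle\le0$ on $\operatorname{Fix}W$, one can also ensure that $\langle u,\cdot\rangle\ge0$ on $B$.*

*Proof.* Put $A:=\operatorname{Fix}W$. We proceed in three steps.

Step 1. Take $p^k\notin A$ with $p^k\to0$, and let $v^k$ be the unit vector in the direction of $p^k-P_Ap^k$. For $x\in A$,

$$\langle v^k,x\rangle\le\langle v^k,P_Ap^k\rangle\le\|p^k\|.$$

Hence every weak cluster point of $\{v^k\}$ defines a functional which is nonpositive on $A$. One of two cases therefore occurs.

*Case I:* there is a unit vector $u$ with $\langle u,\cdot\rangle\le0$ on $A$.

*Case II:* there is no such vector, and $v^k\rightharpoonup0$.

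Step 2. We use the following observation. If a weakly null sequence has norms tending to $1$, then its distance from the set of unit vectors orthogonal to a given finite set tends to zero.

Put $\varepsilon_1:=1$. At stage $n=0,1,\dots$ we first treat $j=2^n,\dots,2^{n+1}-1$ in turn. Given $\varepsilon_j$, put $\eta_j:=\varepsilon_j\sigma_j/8$ and choose a unit vector $u_j$ with

$$\langle u_j,x\rangle\le\eta_j\quad\text{for }x\in A,\ \|x\|\le2.$$

In Case I take $u_j:=u$. In Case II take $u_j$ close to $v^k$ for a large $k$, and orthogonal to all vectors $u_l$ and $e_l$ chosen before. By weak compactness and demi-closedness, there is $t_j\in(0,\eta_j/4]$ such that

$$\|x\|\le2,\ \|x-Wx\|\le t_j\quad\Longrightarrow\quad\langle u_j,x\rangle\le2\eta_j. \tag{5.4}$$

Put $\varepsilon_{j+1}:=\frac14\min\{\varepsilon_j,\varphi(t_j)\}$.

To finish stage $n$, choose a unit vector $e_n$ close to $y^k/4$ for a large $k$, and orthogonal to all vectors $u_l$ and $e_l$ chosen before, so that

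$$\|4e_n-W(4e_n)\|\le\varepsilon_{2^{n+1}}^2/17. \tag{5.5}$$

In both cases $\{e_n\}$ is orthonormal, $\langle u_j,e_n\rangle=0$ and $\langle u_j,u_l\rangle\ge0$ for all indices.

Step 3. Define

$$B:=\{x\in\mathcal H\mid\varepsilon_j\langle a_j,x\rangle\le\langle u_j,x\rangle\text{ for all }j\ge1\}.$$

In Case I, letting $j\to\infty$ shows that $\langle u,\cdot\rangle\ge0$ on $B$.

Let $x$ be as in (a). Since $\|\varepsilon_ja_j-u_j\|\le2$, (5.4) gives

$$\varepsilon_j\langle a_j,x\rangle\le\langle u_j,x\rangle+2d(x,B)\le4\eta_j=\varepsilon_j\sigma_j/2.$$

This proves (a).

Let $2^n\le l<2^{n+1}$ and $\lambda\in[0,2]$. The point $\lambda z_l$ is a convex combination of $0$, $4e_n$ and $4e_{n+1}$. By (5.5) and Lemma 8.1 (see the Appendix),

$$\|\lambda z_l-W(\lambda z_l)\|\le\varepsilon_{2^{n+1}}\le\varepsilon_{l+1}. \tag{5.6}$$

The point $\lambda z_l+2\sum_{s>l}\varepsilon_su_s$ belongs to $B$. Indeed, the inequalities with $j\le l$ hold by (5.1), and for $j>l$ the number $2\varepsilon_j$ lies between their two sides. Hence $\rho(\lambda z_l)\le4\varepsilon_{l+1}$, which is at most $\varphi(t_j)$ for $j\le l$. This proves (b). □

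**Corollary 5.3.** *Let $W$ be as in Proposition 5.2, and let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing with $\omega(t)\to0$ as $t\to0$. The cone $B$ of that proposition can be chosen so that, for every $L\ge1$, the operators $T$ satisfying*

$$\|Tx-y\|\le\|x-y\|+L\sqrt{\rho(y)}, \tag{5.7}$$

$$\rho(x)\le L\,\omega\big(L\sqrt{\Delta_T(x)}\big) \tag{5.8}$$

*for all $\|x\|,\|y\|\le2$ form a divergent family.*

*Proof.* Choose $\varphi$ with $\varphi(t)\le t$ and $\omega(\varphi(t)^{1/5})\le t^2$. Given $L$, put $\gamma_j:=L\sqrt{\varphi(t_j)}$. Condition (i) of Lemma 5.1 follows from (b) and from (5.7) with $y=0$ and $y=2z_j$.

For all large $j$ we have $L\sqrt{8\gamma_j}\le\varphi(t_j)^{1/5}$ and $Lt_j\le1$. For these $j$, the inequality $\Delta_T(x)\le8\gamma_j$ and (5.8) give $\rho(x)\le Lt_j^2\le t_j$. Now (a) yields condition (ii). □

Suppose that an operator $U$ is not KK at $w$. A translation and a dilation of $\mathcal H$ preserve all the classes of operators considered here. After such a change of variables and a passage to a subsequence, we may assume that $w=0$ and

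$$y^k\rightharpoonup0,\qquad\|y^k\|\to4,\qquad y^k-Uy^k\to v:=-U0. \tag{5.9}$$

In the same way, if a set $A$ is not KK, we may assume that $W=P_A$ satisfies the hypotheses of Proposition 5.2.

**Theorem 5.4.** *Let $U$ be averaged and not KK at some $w\notin\operatorname{int}\operatorname{Fix}U$. Then there is a closed convex cone $B$ with vertex $w$ such that $P_BUw=w$ and $\{P_BU\}$ is divergent.*

*Proof.* Assume (5.9). We apply Corollary 5.3 with $\omega(t)=t$ and $T:=P_BU$. Since $T$ is nonexpansive, (5.7) follows from $\|Ty-y\|\le L\sqrt{\rho(y)}$. Note also that $\rho(y)\le4$, and hence $\rho(y)\le2\sqrt{\rho(y)}$, for $\|y\|\le2$.

Suppose first that $v=0$, and take $W:=U$. Then $\|Ty-y\|\le2\rho(y)$, which gives (5.7). Moreover,

$$\Delta_T(x)\ge\beta\|x-Ux\|^2+\|Ux-Tx\|^2,\qquad\rho(x)\le\|x-Ux\|+\|Ux-Tx\|,$$

which gives (5.8).

Now let $v\ne0$. Put $u:=v/\|v\|$, $G:=\{x\mid\langle u,x\rangle\ge0\}$ and $W:=P_GU$. Every closed convex cone $Q\subseteq G$ satisfies $P_QU0=P_Q(-v)=0$. Applying (2.1) to $U$ and to $P_Q$, we obtain

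$$\Delta_{P_QU}(x)\ge\beta\|x-Ux-v\|^2+\|P_QUx-Ux-v\|^2. \tag{5.10}$$

If $Wx=x$, then (5.10) with $Q=G$ gives $Ux=x-v$. So $x=P_G(x-v)$, and $\langle u,x\rangle=0$. Thus $0\in\operatorname{Fix}W\subseteq u^\perp$.

For any $x$, the point $x':=x-\langle u,x\rangle u$ satisfies $P_G(x'-v)=x'$. Hence

$$\|x-Wx\|\le\|x-Ux-v\|+2|\langle u,x\rangle|. \tag{5.11}$$

In particular, (5.3) holds. Corollary 5.3 provides a cone $B\subseteq G$, and $T0=0$.

Let $\|y\|\le2$. Since $Ty\in G$ and $0\in B\subseteq G$,

$$\|Ty-Wy\|^2\le d(Uy,B)^2-d(Uy,G)^2\le2\|Uy\|\,d(Wy,B)\le4(2+\|v\|)\rho(y).$$

Together with $\|Wy-y\|\le\rho(y)$, this gives (5.7).

Let $\|x\|\le2$ and $s:=\sqrt{\Delta_T(x)}$. By (5.10) with $Q=B$,

$$\|x-Ux-v\|\le s/\sqrt\beta,\qquad\|Tx-Ux-v\|\le s.$$

Hence $d(x,B)\le\|x-Tx\|\le(1+\beta^{-1/2})s$. Because $B$ is a cone, $\langle Tx-Ux,Tx\rangle=0$, and so $|\langle v,Tx\rangle|\le2s$. It follows that $|\langle u,x\rangle|$ is at most a constant multiple of $s$. Now (5.11) gives (5.8). □

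## 6. General criteria for norm convergence

**Theorem 6.1.** *For an averaged operator $U$ the following conditions are equivalent:*

(i) *$U$ is KK.*

(ii) *$VU$ has property* (N) *for every averaged $V$ with property* (N).

(iii) *Method* (1.1) *converges in norm for every starting point and every closed convex $B$ with $\operatorname{Fix}P_BU\ne\emptyset$.*

*If $U$ is AS, they are also equivalent to:*

(iv) *$VU$ is AS for every averaged AS operator $V$ with $\operatorname{Fix}VU\ne\emptyset$.*

*Proof.* Theorem 4.3 gives (i)⇒(ii) and, when $U$ is AS, (i)⇒(iv). Taking $V=P_B$ shows that each of (ii) and (iv) implies (iii). Theorem 5.4 gives (iii)⇒(i). □

If the fixed point set has no interior, the AS property itself becomes necessary, even when only consistent constraints are allowed.

**Corollary 6.2.** *Let $U$ be averaged, with $\operatorname{Fix}U\ne\emptyset$ and $\operatorname{int}\operatorname{Fix}U=\emptyset$. Method* (1.1) *converges in norm for all starting points and all closed convex $B$ meeting $\operatorname{Fix}U$ if and only if $U$ is AS and $\operatorname{Fix}U$ is boundedly compact.*

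*Proof.* Sufficiency follows from Propositions 3.2, 4.4 and 2.2. Conversely, Theorem 5.4 shows that $U$ is KK at each fixed point. By demi-closedness, every bounded sequence with $x^k-Ux^k\to0$ then has a subsequence converging in norm to a fixed point. This implies both properties. □

**Theorem 6.3.** *Let $A$ be nonempty, closed and convex, and let $B$ range over the closed convex sets which meet $A$. The following conditions are equivalent:*

(i) *$A$ is KK.*

(ii) *$\{A,B\}$ is BR for every $B$.*

(iii) *Every orbit of $P_BP_A$ converges in norm, for every $B$.*

(iv) *The shadows of every orbit of $D_{A,B}$ converge in norm, for every $B$.*

*Proof.* Propositions 4.4 and 2.2 give (i)⇒(ii)⇒(iii). If $A$ is not KK, then $P_A$ is not KK at some boundary point of $A$, so Theorem 5.4 gives (iii)⇒(i).

Put $T:=D_{A,B}$. For $x\in\mathcal H$ write

$$p:=P_Ax,\quad q:=P_B(2p-x),\quad\nu:=x-p,\quad\nu':=2p-x-q.$$

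Then $x-Tx=p-q=\nu+\nu'$. For every $y$,

$$\langle\nu,y-p\rangle\le\|\nu\|\,d(y,A),\qquad\langle\nu',y-q\rangle\le\|\nu'\|\,d(y,B), \tag{6.1}$$

$$\langle\nu,y-p\rangle=\langle p-q,\,y-q-\nu\rangle-\langle\nu',y-q\rangle. \tag{6.2}$$

(i)⇒(iv). Along an orbit all these vectors are bounded, $p^k-q^k\to0$ and $p^k\rightharpoonup w\in A\cap B$. If $w\notin\operatorname{int}A$, then $p^k\to w$.

Otherwise $A$ contains a closed ball of radius $r>0$ about $w$, and (6.1) gives $r\|\nu^k\|\le\langle\nu^k,p^k-w\rangle$. By (6.2) and (6.1) with $y=w$, the upper limit of the right-hand side is at most $0$. Hence $d(x^k,A)\to0$ and $d(x^k,B)\to0$. By (ii), $d(x^k,A\cap B)\to0$. Therefore $x^k$, and with it $p^k$, converges in norm.

(iv)⇒(i). Let $A$ not be KK. Apply Proposition 5.2 with $W:=P_A$ and $\varphi(t):=t^2/16$, so that $\rho=\max\{d(\cdot,A),d(\cdot,B)\}$. We verify the hypotheses of Lemma 5.1 with $\gamma_j:=t_j^2/8$. Its condition (i) holds because $T$ is nonexpansive and $\|Ty-y\|\le2\rho(y)$.

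Let $\|x\|\le2$. Since $0\in A\cap B$, the vectors $p,q,\nu,\nu'$ have norms at most $2$. For $\|y\|\le1$, (6.1) and (6.2) give

$$-2\rho(y)-5\|p-q\|\le\langle\nu,y-p\rangle\le2\rho(y).$$

Consequently, for $\|y\|,\|y'\|\le1$,

$$|\langle x-p,\,y-y'\rangle|\le2\rho(y)+2\rho(y')+5\|x-Tx\|. \tag{6.3}$$

Suppose that $\Delta_T(x)\le8\gamma_j$. Firm nonexpansivity gives $\rho(p)\le\|x-Tx\|\le t_j$, so $\langle a_j,p\rangle\le\sigma_j/2$ by (a). Inequality (6.3) with $y=(\cos\theta_n)z_j$ and $y'=z_{j+1}$, together with (b), gives

$$\langle a_j,x-p\rangle\le9t_j\le\sigma_j/2.$$

Thus condition (ii) of the lemma holds.

For an orbit starting in $O$, apply (6.3) with $y=z_{j(k)}$ and $y'=0$. We get $\langle x^k-p^k,z_{j(k)}\rangle\to0$, and so $\liminf_k\langle p^k,z_{j(k)}\rangle\ge\frac12$. Since $z_{j(k)}\rightharpoonup0$, the shadows have no norm convergent subsequence. □

Failure of norm convergence for the Douglas–Rachford method with general maximally monotone operators was shown in [8]. In Theorem 6.3 both operators are normal cone operators, and one of the two sets is any prescribed set which is not KK.

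We turn to cutters, which need not be continuous. Given a cutter $U$, a closed convex set $B$, $\tau\in(0,\frac12]$ and $N\in\mathbb N$, let $\mathcal S(\tau,N)$ consist of the operators built as follows. One takes at most $N$ relaxations of $U$ and of $P_B$, counted with repetitions, with parameters in $[\tau,2-\tau]$. Both $U$ and $P_B$ must occur. One then combines them by compositions and by two-term convex combinations with weights at least $\tau$.

For suitable $\tau$ and $N$, this family contains every product of $s$ consecutive operators of an $s$-intermittent string-averaging scheme [10, Procedure 7.1] based on $U$ and $P_B$.

**Theorem 6.4.** *Let $U$ be an AS cutter and $A:=\operatorname{Fix}U$.*

(i) *If $A$ is KK, then $UV$, $VU$ and all convex combinations of $U$ and $V$ are AS whenever $V$ is an SQNE and AS operator with $A\cap\operatorname{Fix}V\ne\emptyset$.*

(ii) *If $A$ is not KK, there is a closed convex cone $B$ with vertex in $A$ such that $\mathcal S(\tau,N)$ is divergent for all $\tau$ and $N$. In particular, no member of these families is AS.*

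*Proof.* Part (i) follows from Propositions 4.4 and 2.2.

For (ii), apply Corollary 5.3 with $W:=P_A$ and

$$\omega(t):=t+\sup\{d(y,A)\mid\|y\|\le2,\ \|Uy-y\|\le t\}.$$

This function tends to $0$ with $t$, because $U$ is AS.

Each relaxation $R$ in question satisfies $\|Rx-y\|\le\|x-y\|+2d(y,\operatorname{Fix}R)$. Hence $\|Tx-y\|\le\|x-y\|+2N\rho(y)$ for $T\in\mathcal S(\tau,N)$, which gives (5.7).

To obtain (5.8), we prove the following claim by induction on the construction of $T$. There is $L=L(\tau,N)$ such that, for every $x$ and with $s:=L\sqrt{\Delta_T(x)}$, we have $\|Tx-x\|\le s$, and for each $S\in\{U,P_B\}$ occurring in $T$ there is a point $y$ with

$$\|y\|\le\|x\|,\qquad\|y-x\|\le s,\qquad\|Sy-y\|\le s.$$

For a single relaxation, (2.2) gives the claim with $y=x$ and $L=2/\sqrt\tau$. For $T=T''T'$ we have $\Delta_T(x)=\Delta_{T'}(x)+\Delta_{T''}(T'x)$ with nonnegative terms, so it suffices to double the constant. For a convex combination of $T'$ and $T''$ we have $\Delta_T\ge\tau\max\{\Delta_{T'},\Delta_{T''}\}$, so it suffices to divide the constant by $\sqrt\tau$.

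For $\|x\|\le2$ the claim gives $d(x,A)\le\omega(s)$ and $d(x,B)\le2s$. Hence (5.8) holds, and the family is divergent. Its members are SQNE and have orbits which do not converge in norm, so they are not AS. □

If the second operator is not required to have property (N), the exception for interior fixed points disappears.

**Theorem 6.5.** *For an averaged operator $U$ the following conditions are equivalent:*

(i) *$U$ is KK at every point of $\mathcal H$.*

(ii) *$VU$ has property* (N) *for every averaged $V$.*

(iii) *$(\mathrm{Id}-\nabla f)U$ has property* (N) *for every convex $f$ with nonexpansive gradient.*

*Proof.* Lemma 4.1 gives (i)⇒(ii), and (ii)⇒(iii) is clear.

Suppose that (i) fails, and assume (5.9). The operator $W:=U+v$ satisfies (2.1), (5.3) and $W0=0$. Put $\varepsilon_1:=\frac12$ and $\varepsilon_{j+1}:=\varepsilon_j\sigma_j^2/80\le\varepsilon_j/2$. Choose an orthonormal sequence satisfying (5.5), so that (5.6) holds. Define

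$$h(x):=\tfrac12\sum_j\varepsilon_j\langle a_j,x\rangle_+^2,\qquad f(x):=h(x+v)-\langle v,x\rangle.$$

These functions are convex and have nonexpansive gradients, since $\sum_j\varepsilon_j\le1$. The operator $T:=(\mathrm{Id}-\nabla f)U=(\mathrm{Id}-\nabla h)W$ fixes $0$.

By (5.1), $\|\nabla h(2z_j)\|\le4\varepsilon_{j+1}$. Thus condition (i) of Lemma 5.1 holds with $\gamma_j:=5\varepsilon_{j+1}$. Next, $\langle\nabla h(y),y\rangle=2h(y)$ and $\|\nabla h(y)\|^2\le2h(y)$. Whenever $\varepsilon_j\le\beta$, it follows that

$$\Delta_T(x)\ge\beta\|x-Wx\|^2+2h(Wx)\ge\tfrac12\varepsilon_j\langle a_j,x\rangle_+^2.$$

As $8\gamma_j=\frac12\varepsilon_j\sigma_j^2$, condition (ii) of the lemma holds for large $j$. Hence $\{T\}$ is divergent, and (iii) fails. □

## 7. Examples

In the examples below, "converges" means "converges in norm from every starting point".

**Example 7.1.** (*Gradient projection*) Let $\langle Fx-Fy,x-y\rangle\ge c\|Fx-Fy\|^2$ for some $c>0$, and let $\mu\in(0,2c)$. Then $U:=\mathrm{Id}-\mu F$ is averaged, and $\operatorname{Fix}P_BU$ is the solution set of $\mathrm{VIP}(F,B)$. By Theorem 6.1, the GP method converges for every $B$ for which this problem is solvable if and only if

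$$x^k\rightharpoonup w\notin\operatorname{int}F^{-1}(0)\ \text{ and }\ Fx^k\to Fw\quad\Longrightarrow\quad x^k\to w.$$

**Example 7.2.** (*Projected Landweber method*) Let $K\ne0$ be a bounded linear operator from $\mathcal H$ into a Hilbert space, let $Fx:=K^*(Kx-b)$, and let $\mu\in(0,2/\|K\|^2)$. The set $F^{-1}(0)$ has empty interior. The condition of Example 7.1 therefore says that $y^k\rightharpoonup0$ and $Ky^k\to0$ imply $y^k\to0$. Equivalently, $K$ has closed range and finite-dimensional kernel.

Thus, for every $K$ with nonclosed range and every $b$, there is a closed convex constraint for which the least squares problem is solvable and the method does not converge.

**Example 7.3.** (*Forward–backward method*) Let $M$ be maximally monotone and $U:=(\mathrm{Id}+M)^{-1}$. The operator $U$ is KK at every point exactly when $M$ is demiregular on its domain, that is, when

$$u^k\in Mx^k,\quad u\in Mw,\quad x^k\rightharpoonup w,\quad u^k\to u\quad\Longrightarrow\quad x^k\to w.$$

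For averaged $V$, the operators $UV$ and $VU$ have property (N) simultaneously, since $U$ and $V$ map the orbits of one to orbits of the other. By Theorem 6.5, demiregularity is therefore equivalent to the convergence of $x^{k+1}=U(x^k-\nabla f(x^k))$ for all convex $f$ such that $\nabla f$ is nonexpansive and $M+\nabla f$ has a zero. Its sufficiency is due to [1].

**Example 7.4.** (*Several sets*) By Theorems 4.2 and 4.3, any operator built by compositions and convex combinations from projections onto KK sets has property (N), even if the sets have no common point.

On the other hand, let $A$ be a closed convex set which is not boundedly compact. Take a sequence in $A$ converging to some $w$ weakly but not in norm, and a half-space $G$ with $w$ on its boundary. Then $P_GP_A$ is not KK at $w$, which is a boundary point of its fixed point set $A\cap G$. By Theorem 5.4, $\{P_BP_GP_A\}$ is divergent for some $B\ni w$. Hence only boundedly compact sets guarantee the convergence of cyclic projections with two arbitrary further sets having a common point with $A$.

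Finally, we ask for a rate which does not depend on $B$. This question is meaningful in finite dimensions as well. Let $N_A(\varepsilon)$ be the supremum of the number of indices $k\ge0$ with $d(x^k,A\cap B)\ge\varepsilon$, where $x^{k+1}=P_AP_Bx^k$. The supremum is taken over all $x^0\in A$ and all closed convex $B$ meeting $A$. The upper bound below quantifies the uniform convexity argument of [13].

**Theorem 7.5.** *Let $\dim\mathcal H\ge2$, let $A$ be bounded, closed and convex, and let $0<12\varepsilon<\operatorname{diam}A$. Then, with $1/0:=\infty$,*

$$\frac{\varepsilon^2}{6\,\delta_A(12\varepsilon)^2}-1\le N_A(\varepsilon)\le\frac{7\varepsilon^2}{\delta_A(\varepsilon)^2}.$$

*In particular, $N_A(\varepsilon)$ is finite for all $\varepsilon>0$ if and only if $A$ is uniformly convex.*

*Proof.* We begin with the upper bound, assuming that $\delta:=\delta_A(\varepsilon)>0$. Put $d_k:=d(x^k,A\cap B)$ and $b_k:=d(x^k,B)$. Then $d_{k+1}^2\le d_k^2-b_k^2$.

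Suppose that $d_k\ge t>0$, and let $z:=P_{A\cap B}x^k$. The point $\frac12(P_Bx^k+z)\in B$ lies at distance $b_k/2$ from $\frac12(x^k+z)$. If $b_k<2\delta_A(t)$, it also lies in $A$, so that $d_k\le\frac12(b_k+d_k)$. In every case, $b_k\ge\min\{t,2\delta_A(t)\}$.

Take $t=n\varepsilon$ with $n\in\mathbb N$. If there are indices with $t\le d_k<2t$, then by Lemma 8.2 their number is at most

$$\max\Big\{4,\frac{t^2}{\delta_A(t)^2}\Big\}\le4+\frac{\varepsilon^2}{n^2\delta^2}\le\frac{5\varepsilon^2}{n^2\delta^2}.$$

Summation over $n=1,2,4,\dots$ gives the upper bound.

For the lower bound, let $h>\delta_A(12\varepsilon)$. There is a segment in $A$ of length at least $12\varepsilon$ whose midpoint $c$ lies at distance less than $h$ from a point outside $A$. By separation, there is a unit vector $u$ with $\langle u,x-c\rangle<h$ on $A$. Let $e$ be a unit direction of the segment with $\langle u,e\rangle\ge0$. Put

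$$\kappa:=h/\varepsilon,\quad g:=e+\kappa u,\quad y(s):=c+sg,\quad B:=y([0,6\varepsilon]).$$

Then $\|g\|\ge1$ and $c\in A\cap B\subseteq y([0,\varepsilon])$.

The convex function $\psi(s):=d(y(s),A)$ satisfies $0\le\psi(s)\le\kappa s$ on $[0,6\varepsilon]$. Its slopes on $[0,3\varepsilon]$ therefore lie in $[0,2\kappa]$. On this interval,

$$\langle y(s)-P_Ay(s),g\rangle=(\tfrac12\psi^2)'(s)\in[0,6\kappa^2\varepsilon].$$

Thus $P_BP_Ay(s)=y(s')$ with $s-6\kappa^2\varepsilon\le s'\le s$.

Start from $x^0:=P_Ay(3\varepsilon)$. As long as $k+1\le1/(6\kappa^2)$, the point $P_Bx^k$ has parameter at least $2\varepsilon$, and so

$$d(x^k,A\cap B)\ge d(P_Bx^k,A\cap B)\ge\varepsilon.$$

Hence $N_A(\varepsilon)\ge\varepsilon^2/(6h^2)-1$. It remains to let $h$ decrease to $\delta_A(12\varepsilon)$. □

## 8. Appendix

The first lemma is a form of Zarantonello's inequality.

**Lemma 8.1.** *Let $W$ be nonexpansive and $\eta\in[0,1]$. If $y=\sum_i\lambda_iy_i$ is a convex combination of points with $\|y_i\|\le4$ and $\|y_i-Wy_i\|\le\eta$, then $\|y-Wy\|^2\le17\eta$.*

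*Proof.* We have $\|Wy-y_i\|\le\|y-y_i\|+\eta$ and $\|y-y_i\|\le8$. Therefore

$$\|Wy-y\|^2=\sum_i\lambda_i\big(\|Wy-y_i\|^2-\|y-y_i\|^2\big)\le16\eta+\eta^2\le17\eta.$$

□

**Lemma 8.2.** *Let $\dim\mathcal H\ge2$, let $A$ be bounded, closed and convex, and let $\delta:=\delta_A(\varepsilon)>0$. If $n\in\mathbb N$ and $A$ contains a segment of length $n\varepsilon$, then*

$$n\delta\le\varepsilon\qquad\text{and}\qquad\frac{n^2\varepsilon^2}{\delta_A(n\varepsilon)^2}\le4+\frac{\varepsilon^2}{n^2\delta^2}.$$

*Proof.* Consider any segment in $A$ of length at least $n\varepsilon$, with midpoint $c$ and unit direction $e$. For a unit vector $u\perp e$ and integers $|i|\le n$, put

$$f(i):=\max\{h\mid c+\tfrac{i\varepsilon}2e+hu\in A\}\ge0.$$

By the definition of $\delta$, we have $f(i)\ge\frac12(f(i-1)+f(i+1))+\delta$ for $|i|<n$. So the sequence $f(i)+\delta i^2$ is concave, and $f(0)\ge n^2\delta$.

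Thus $A$ contains the disc of radius $n^2\delta$ about $c$ orthogonal to $e$. The convex hull of this disc and the segment contains the ball about $c$ of radius

$$\big(4(n\varepsilon)^{-2}+(n^2\delta)^{-2}\big)^{-1/2}.$$

This proves the second inequality. It suffices to prove the first one for the largest admissible $n$, and for this $n$ we have $2n^2\delta\le\operatorname{diam}A\le(n+1)\varepsilon\le2n\varepsilon$. □
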